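# Partially Supervised Classification: A Short Proof by Geometric Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lee, Yu and Li (2002) proved that a class of finite VC-dimension can be learned from positive and unlabeled examples alone. Their rule is to choose, among the classifiers that accept the positive sample, one that accepts the fewest unlabeled examples. We give a short proof of this theorem and of its noisy version, with sample sizes smaller than the original ones and conclusions at least as strong. Both follow from one lemma: uniformly over the class, a geometric mean on the sample cannot be much larger than the corresponding expectation. The only tail bound used is Markov's inequality, and no result of learning theory is assumed.

## 1. Introduction

In *partially supervised classification*, a learner receives a set $P$ of positive examples and a set $M$ of unlabeled examples, but no example known to be negative. Liu et al. (2002) showed that this information suffices. Suppose the target lies in a class of VC-dimension $d$ and both samples have size of order $(d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon$. Then, with probability at least $1-\delta$, a classifier that accepts all of $P$ and as little of $M$ as possible has error $O(\epsilon)$. A second theorem covers noisy labels, at a cost quadratic in $1/\epsilon$.

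The delicate point is the nearly linear dependence on $1/\epsilon$ in the first theorem. Additive uniform convergence gives only $1/\epsilon^2$. The usual bound for consistent classifiers does not apply to $M$, because the chosen classifier may make mistakes there. The original proof therefore imports a relative deviation theorem and applies it three times.

We prove both theorems from first principles. The argument rests on two observations:

- The optimality of the chosen classifier on $M$ says exactly that a certain geometric mean is at least $1/2$. A one-sided bound on geometric means then compares false positives with false negatives directly, without estimating either on $M$.
- That bound comes from a product whose average over a second sample and whose average over random swaps can both be computed exactly. No concentration inequality is needed.

## 2. Related Work

The theorems and the learning rules are those of (Liu et al., 2002). Their proofs rest on the relative deviation theorem of (Haussler, 1992) and, in the noisy case, also on Hoeffding's inequality. Another proof of the noiseless theorem, with unspecified constants, is given in (Mansouri & Ben-David, 2025). It uses the $\epsilon$-net theorem of (Haussler & Welzl, 1987). The noisy problem is treated as Neyman–Pearson classification in (Blanchard et al., 2010). Our passage from uniform convergence to Theorem 2 is the standard one for such constrained problems.

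Several of our tools are classical. The second sample, the exchange of points between samples and the counting of label patterns go back to (Vapnik & Chervonenkis, 1971). Lemma 3 is the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972), proved by the well-known induction for the form in (Pajor, 1985). Exponentiating a difference of losses is common in work on fast rates (van Erven et al., 2015). Products of nonnegative factors with mean one are the basic tool of estimation by betting (Waudby-Smith & Ramdas, 2024).

The closest methods are those of (Catoni, 2004) and (Portier, 2026), which integrate out the second sample inside an exponential moment by Jensen's inequality. To handle sets that the sample misses entirely, Portier uses a statistic whose average over swaps is at most one. For a classifier that accepts all of $P$, our product reduces to that statistic. What we add is a product that also covers classifiers that make mistakes, the resulting bound on geometric means, and its application to $M$. We are not aware of these in earlier work.

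## 3. Theoretical Guarantees for Partially Supervised Classification

Let $(X,Y)$ have distribution $D$ on $\mathcal X\times\{0,1\}$, with $\nu=\Pr[Y=1]>0$. The sample $P$ consists of $n_1$ independent draws from $D_{X|Y=1}$, and $M$ consists of $n_2$ independent draws from $D_X$. We write $\Pr_T$ for relative frequency in a sample $T$.

The expected recall and precision of a classifier $f$ are
$$\mathrm{ER}(f)=\Pr[f(X)=1\mid Y=1],\qquad \mathrm{EP}(f)=\frac{\nu\,\mathrm{ER}(f)}{\Pr[f(X)=1]},$$
with $0/0$ read as $0$. Its probabilities of a false positive and of a false negative are
$$a(f)=\Pr[f(X)=1\wedge Y=0],\qquad b(f)=\nu\,(1-\mathrm{ER}(f)).$$
Thus
$$\Pr[f(X)\ne Y]=a(f)+b(f),\qquad \Pr[f(X)=1]=\nu+a(f)-b(f).\tag{1}$$

Throughout, $F$ is a class of functions $\mathcal X\to\{0,1\}$ of finite VC-dimension $d$. That is, $d$ is the largest size of a set on which $F$ realizes every labeling. As in (Liu et al., 2002), $F$ is assumed permissible. This condition serves only to make suprema over $F$ measurable.

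We take $0<\epsilon\le1$ and $0<\delta<1$. For $\epsilon>1$ the original conclusions hold for every classifier. All proofs are in the appendix.

### 3.1 Noiseless Case

**Theorem 1** *Suppose $Y=f_t(X)$ for some $f_t\in F$, and*
$$n_1,n_2\ \ge\ \frac{16}{\epsilon}\left(d\ln\frac{16}{\epsilon}+\ln\frac2\delta\right).$$
*Let $\hat f$ minimize $\Pr_M[f(X)=1]$ among the $f\in F$ that equal $1$ on all of $P$. Then, with probability at least $1-\delta$,*
$$\mathrm{ER}(\hat f)>1-\frac\epsilon4,\qquad \mathrm{EP}(\hat f)>\frac{(1-\epsilon/4)\nu}{(1+\epsilon/4)\nu+\epsilon},\qquad \Pr[\hat f(X)\ne Y]<\left(\frac{3\nu}{4}+1\right)\epsilon .$$

This implies Theorem 1 of (Liu et al., 2002). That theorem requires the larger sample sizes
$$n_1,n_2>\frac{16}{\epsilon}\left(d\ln\left(\frac{16e}{\epsilon}\ln\frac{16e}{\epsilon}\right)+\ln\frac{24}{\delta}\right),$$
and gives the weaker bounds $1-\epsilon$, $\frac{(1-\epsilon)\nu}{(1+9\epsilon)\nu+4\epsilon}$ and $(10\nu+4)\epsilon$, respectively.

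### 3.2 Noisy Case

Now $D$ is arbitrary and a desired recall $r\in[0,1]$ is given. Let $F^*=\{f\in F:\mathrm{ER}(f)\ge r\}$ and $e_0=\inf_{f\in F^*}a(f)$. We take $F^*$ to be nonempty, so that $e_0$ is defined.

**Theorem 2** *Suppose*
$$n_1,n_2\ \ge\ \frac{128}{\epsilon^2}\left(d\ln\frac{128}{\epsilon^2}+\ln\frac4\delta\right).$$
*Let $\hat f$ minimize $\Pr_M[f(X)=1]$ over $\hat F=\{f\in F:\Pr_P[f(X)=1]\ge r-\epsilon/2\}$. Then, with probability at least $1-\delta$, the set $\hat F$ is nonempty and*
$$\mathrm{ER}(\hat f)>r-\epsilon,\qquad \mathrm{EP}(\hat f)>\frac{r\nu-\epsilon}{2\nu-r\nu+e_0+\epsilon},\qquad \Pr[\hat f(X)\ne Y]<2(1-r)\nu+e_0+2\epsilon .$$

These are the conclusions of Theorem 2 of (Liu et al., 2002). The smaller of the two sample thresholds required there is
$$\frac{1600}{\epsilon^2}\left(d\ln\left(\frac{160e}{\epsilon}\ln\frac{160e}{\epsilon}\right)+\ln\frac{32}{\delta}\right).$$
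It exceeds ours because $\ln(128/\epsilon^2)\le2\ln(12/\epsilon)$.

## 4. The Proposed Technique

Give each classifier a score $g_f(x)\in[0,1]$ that depends on $f$ only through the label $f(x)$. Lemma 4 shows that a sample of size $n$ of order $(d\ln\frac1\eta+\ln\frac1\delta)/\eta$ satisfies, with probability at least $1-\delta$,
$$\Big(\prod_{i=1}^n g_f(Z_i)\Big)^{1/n}<E[g_f]+\eta\qquad\text{for all }f\in F.$$
With the arithmetic mean on the left, order $1/\eta^2$ examples would be needed even for one function. The geometric mean is cheaper, and it is all that the learning rule requires.

On $P$ we use the score $f$. Its geometric mean is $1$ for the chosen classifier, which gives the recall.

On $M$ we use the score $2^{f_t-f-1}$. It equals $\frac14$ on a false positive, $\frac12$ on a correct answer and $1$ on a false negative. The chosen classifier accepts no more of $M$ than the target does, so its geometric mean is at least $\frac12$. Its expected score is $\frac12-\frac a4+\frac b2$. Hence $a<2b+4\eta$, which gives the precision and the error.

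For the noisy case, the scores $e^{-\gamma f}$ and $e^{-\gamma(1-f)}$ turn the same lemma into additive uniform convergence.

## 5. Comparison with Earlier Proofs

Table 1 lists the ingredients of the proofs of the noiseless theorem known to us.

| Proof | Results imported | Further argument |
|---|---|---|
| Liu et al. (2002) | Haussler's two-sided relative deviation theorem | Three applications: recall, false negatives on $M$, false positives on $M$ |
| Mansouri & Ben-David (2025) | The $\epsilon$-net theorem; a VC bound for symmetric differences | A separate lemma for $M$, whose own ingredients we do not count |
| This paper | The Markov and AM–GM inequalities | Lemmas 3 and 4, then one substitution per sample |

*Table 1.* Ingredients of the proofs of the noiseless theorem.

The original proof can be made elementary by replacing Haussler's theorem with the inequalities of (Portier, 2026). That route still needs both tails, a convexity lemma, a sub-Gaussian estimate, a separate case for sets the sample misses, and the three applications. The proof below shares with it the second sample, the swaps and the pattern count, and needs none of those further steps.

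## 6. Conclusions

Both theorems of Liu et al. follow from a single one-sided inequality between sample geometric means and expectations. The inequality has a short elementary proof and fits the learning rule directly. It also improves the original constants, which we have not tried to optimize.

## 7. Appendix

**Lemma 3 (Sauer–Shelah)** *On any list of $m$ points, $F$ realizes at most $\sum_{j\le d}\binom mj$ label patterns.*

**Proof.** Say that $A\subseteq\{0,1\}^m$ *shatters* a set $I$ of coordinates if all $2^{|I|}$ patterns occur on $I$. The patterns of $F$ shatter only sets of size at most $d$. So it suffices to show, by induction on $|A|$, that a nonempty $A$ shatters at least $|A|$ sets.

A singleton shatters $\emptyset$. If $|A|\ge2$, split $A$ into nonempty parts $A_0,A_1$ by the value of some coordinate $k$. A set shattered by either part omits $k$ and is shattered by $A$. If both parts shatter $I$, then $A$ also shatters $I\cup\{k\}$. Hence $A$ shatters at least $|A_0|+|A_1|$ sets. □

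**Lemma 4 (Geometric means)** *Let $Z_1,\dots,Z_n$ be independent and identically distributed in $\mathcal X$. Let $\phi:\mathcal X\times\{0,1\}\to[0,1]$ be measurable, and for $f\in F$ put*
$$g_f(x)=\phi(x,f(x)),\qquad \mu_f=E[g_f(Z_1)],\qquad G_f=\Big(\prod_{i=1}^n g_f(Z_i)\Big)^{1/n}.$$
*If $0<\eta\le\frac12$ and $n\ge\frac4\eta\big(d\ln\frac4\eta+\ln\frac1\delta\big)$, then with probability at least $1-\delta$, every $f\in F$ satisfies $G_f<\mu_f+\eta$.*

**Proof.** Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_n)$, and set
$$W=\sup_{f\in F}\ \prod_{i=1}^n\big(1+g_f(Z_i)-g_f(Z_i')\big).$$
Swapping $Z_i$ with $Z_i'$ preserves the joint distribution. So for independent uniform signs $\sigma_i$,
$$E[W]=E\Big[\sup_{f\in F}\ \prod_{i=1}^n\Big(1+\sigma_i\big(g_f(Z_i)-g_f(Z_i')\big)\Big)\Big].$$
Fix $Z$ and $Z'$. Each product is nonnegative, has mean exactly $1$ over the signs, and depends on $f$ only through its labels on the $2n$ points. Bounding the supremum by the sum over label patterns, Lemma 3 gives
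$$E[W]\le\sum_{j\le d}\binom{2n}{j}\le\Big(\frac4\eta\Big)^{d}\sum_{j=0}^{2n}\binom{2n}{j}\Big(\frac\eta4\Big)^{j}\le\Big(\frac4\eta\Big)^{d}e^{\eta n/2}.\tag{2}$$

Next, numbers $x_1,\dots,x_n\ge0$ with geometric mean $G$ satisfy $\prod_i(x_i+c)\ge(G+c)^n$ for every $c\ge0$. For $c=0$ this is an equality. For $c>0$, apply the AM–GM inequality to the numbers $x_i/(x_i+c)$ and to the numbers $c/(x_i+c)$, and add. Averaging over $Z'$ and taking $c=1-\mu_f$, we get for every $f$
$$E[W\mid Z]\ \ge\ \prod_{i=1}^n\big(g_f(Z_i)+1-\mu_f\big)\ \ge\ (1+G_f-\mu_f)^n .$$

So if some $f$ has $G_f\ge\mu_f+\eta$, then $E[W\mid Z]\ge(1+\eta)^n\ge e^{3\eta n/4}$, since $\ln(1+\eta)\ge\eta-\eta^2/2\ge3\eta/4$. By Markov's inequality and (2), this has probability at most $(4/\eta)^d e^{-\eta n/4}\le\delta$. □

**Proof. (Theorem 1)** Apply Lemma 4, with $\eta=\epsilon/4$ and failure probability $\delta/2$, to $g_f=f$ on $P$ and to $g_f=2^{f_t-f-1}$ on $M$. With probability at least $1-\delta$ both conclusions hold. Write $a=a(\hat f)$ and $b=b(\hat f)$.

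On $P$ we have $G_{\hat f}=1$ and $\mu_{\hat f}=\mathrm{ER}(\hat f)$. Hence $\mathrm{ER}(\hat f)>1-\epsilon/4$, that is, $b<\nu\epsilon/4$.

The target $f_t$ equals $1$ on $P$ almost surely, so it competes in the minimization. On $M$ we therefore have
$$\frac12\ \le\ 2^{\Pr_M[f_t(X)=1]-\Pr_M[\hat f(X)=1]-1}\ =\ G_{\hat f}\ <\ \frac12-\frac a4+\frac b2+\frac\epsilon4 .$$
Hence $a<2b+\epsilon$. By (1),
$$\Pr[\hat f(X)\ne Y]<3b+\epsilon<\Big(\frac{3\nu}4+1\Big)\epsilon,\qquad \Pr[\hat f(X)=1]<\nu+b+\epsilon<\Big(1+\frac\epsilon4\Big)\nu+\epsilon .$$
The second bound and the recall bound together give the precision bound. □

**Corollary 5** *Let $0<\gamma\le1$, and let $T$ consist of $n\ge\frac{8}{\gamma^2}\big(d\ln\frac8{\gamma^2}+\ln\frac2\delta\big)$ independent draws from a distribution $Q$ on $\mathcal X$. With probability at least $1-\delta$, every $f\in F$ satisfies*
$$\big|\Pr\nolimits_T[f(X)=1]-\Pr\nolimits_Q[f(X)=1]\big|<\gamma .$$

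**Proof.** Apply Lemma 4, with $\eta=\gamma^2/2$ and failure probability $\delta/2$, to $g_f=e^{-\gamma h}$, once for $h=f$ and once for $h=1-f$. Let $\bar h$ be the average of $h$ on $T$. Since $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$1-\gamma\bar h\ \le\ e^{-\gamma\bar h}\ =\ G_f\ <\ E_Q[e^{-\gamma h}]+\frac{\gamma^2}2\ \le\ 1-\gamma E_Q[h]+\gamma^2 .$$
So $E_Q[h]-\bar h<\gamma$ for both choices of $h$. □

**Proof. (Theorem 2)** Apply Corollary 5 to $P$ and to $M$, each with $\gamma=\epsilon/4$ and failure probability $\delta/2$. With probability at least $1-\delta$ both conclusions hold.

The conclusion for $P$ gives $F^*\subseteq\hat F$ and $\mathrm{ER}(\hat f)>r-3\epsilon/4$, which implies the recall bound. The conclusion for $M$ and the minimality of $\hat f$ then give, for every $f\in F^*$,
$$\Pr[\hat f(X)=1]<\Pr[f(X)=1]+\frac\epsilon2\le\nu+a(f)+\frac\epsilon2 .$$
Taking the infimum over $F^*$,
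$$\Pr[\hat f(X)=1]\le\nu+e_0+\frac\epsilon2 .\tag{3}$$

The right side of (3) is at most $K=2\nu-r\nu+e_0+\epsilon$. Hence
$$\mathrm{EP}(\hat f)\ge\frac{\nu\,\mathrm{ER}(\hat f)}{K}>\frac{r\nu-\epsilon}{K}.$$
Finally, by (1) and (3),
$$\Pr[\hat f(X)\ne Y]=\Pr[\hat f(X)=1]-\nu+2b(\hat f)<e_0+\frac\epsilon2+2\nu\Big(1-r+\frac{3\epsilon}4\Big)\le2(1-r)\nu+e_0+2\epsilon .$$
□
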